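# Reading Both Texts at Once: A Short Proof of Identifiability for Multi-View Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Gresele, Rubenstein, Mehrjou, Locatello and Schölkopf showed that contrastive learning undoes arbitrary nonlinear mixings of two sufficiently distinct noisy views of independent sources, and that the two learned representations are aligned. Their proof solves a system of second-derivative equations for each view and then treats alignment by a third argument. We deduce all three conclusions from one scalar identity, obtained by differentiating in a learned coordinate of one view and a true coordinate of the other. The proof uses only first derivatives of the mixing functions and needs no eigenvalue argument. It also avoids a step of the original proof in which the marginal densities are omitted.

## 1 INTRODUCTION

Two observations are generated from a source $s\in\mathbb R^D$ according to

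$$x_1=f_1(a),\qquad a_i=g_{1i}(s_i,n_{1i}), \tag{1}$$

$$x_2=f_2(b),\qquad b_i=g_{2i}(s_i,n_{2i}). \tag{2}$$

The $3D$ variables $s_i,n_{1i},n_{2i}$ are mutually independent, and the mixings $f_1,f_2$ are unknown diffeomorphisms. The task is to recover the corrupted sources $a$ and $b$.

From one view alone this cannot be done [2]. The main theorem of Gresele et al. [1, Theorem 5] says that two views suffice under their *Sufficiently Distinct Views* (SDV) assumption. That theorem contains their Theorem 4, and their results on small noise and on many views are built on it.

The proof in [1] has three parts. The method of [4] is applied to the first view, giving linear equations for a $\binom D2\times 2D$ matrix of first and second derivatives of the demixing map. It is then applied to the second view. Finally, the two resulting permutations are compared by a case analysis, a further differentiation, and an integration back to an independence statement.

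We replace these parts by one identity. Write $y$ and $t$ for the learned representations of the two views. For all $i$ and $j$,

$$c_i\,\frac{\partial a_i}{\partial y_j}=d_j\,\frac{\partial t_j}{\partial b_i}, \tag{3}$$

where $c_i$ is the mixed derivative of the log-density of $(a_i,b_i)$, and $d_j$ is the mixed derivative of the $j$-th term of the classifier. Neither side contains a sum. Dividing two instances of (3) demixes the first view. Reading off the zeros of (3) then demixes and aligns the second.

Section 2 recalls the learning problem, and Section 3 states the results. Section 4 compares the argument with earlier ones, and Section 5 concludes. The proofs are in the appendix.

## 2 CONTRASTIVE LEARNING AND THE DENSITY RATIO

The pairs $(a_i,b_i)$ are mutually independent. Their log-densities are differentiated at every point in [1], and we make the required regularity explicit: each pair has a positive $C^2$ density $p_i(\sigma,\tau)$ on $\mathbb R^2$. Mixings and encoders are $C^1$ diffeomorphisms onto open subsets of $\mathbb R^D$. Put

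$$\rho_i(\sigma,\tau)=\log\frac{p_i(\sigma,\tau)}{p_i(\sigma)\,p_i(\tau)},\qquad c_i=\partial_\sigma\partial_\tau\rho_i ,$$

where $p_i(\sigma)$ and $p_i(\tau)$ are the marginal densities of $a_i$ and $b_i$. Both conditional log-densities of the pair also have mixed derivative $c_i$.

In contrastive learning [3, 4], a logistic classifier with continuous regression function $r(x_1,x_2)$ separates matched pairs from independently drawn ones. With infinite data and universal approximation capacity, the optimum satisfies

$$r\big(f_1(a),f_2(b)\big)=\sum_i\rho_i(a_i,b_i)\qquad\text{for all }a,b. \tag{4}$$

Appendix A recalls why. We call such an $r$ *optimal*. The proofs in [1] start from the same equation.

## 3 IDENTIFIABILITY FROM TWO VIEWS

An encoder $h$ *recovers $a$ with permutation $\pi$* if $h_j(f_1(a))$ is a strictly monotone function of $a_{\pi(j)}$ alone, for every $j$. Recovery of $b$ is defined in the same way.

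We use the usual **Jacobian criterion**: $h$ recovers $a$ if, at every point, the Jacobian of $(h\circ f_1)^{-1}$ has at most one nonzero entry per row, or at most one per column. Indeed, an invertible matrix of this kind is a scaled permutation matrix, and so is its inverse. By continuity the permutation is locally constant, hence constant on $\mathbb R^D$. Each $h_j\circ f_1$ therefore depends on one variable, with nowhere vanishing derivative.

### 3.1 ONE NOISELESS VIEW

The first result of [1] uses a single encoder. It is not a special case of the main theorem, so we include it.

**Theorem 1.** *Suppose that the functions $\alpha_i(\sigma,\tau)=\log p_i(\tau\mid\sigma)$ satisfy SDV, defined below. If*

$$r(x_1,x_2)=\sum_j\psi_j\big(h_j(x_1),x_2\big)$$

*is optimal, then $h$ recovers $a$.*

Appendix C contains the proof. Taking $a=s$ gives [1, Theorem 1], and exchanging the views gives [1, Corollary 3].

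**Definition 2 (Sufficiently Distinct Views [1]).** Functions $\zeta_1,\dots,\zeta_D$ of two real variables satisfy SDV if, for every $z\in\mathbb R^D$, the vectors

$$w_\zeta(z,z')=\big(\partial_1^2\zeta_i(z_i,z_i'),\ \partial_1\zeta_i(z_i,z_i')\big)_{i=1}^D,\qquad z'\in\mathbb R^D,$$

span $\mathbb R^{2D}$. We call the $i$-th pair of entries the *$i$-th block*.

The derivatives fall on the argument that is held fixed, as they do in the proofs and examples of [1]. The displayed definition in [1] places them on the other argument. Appendix B shows that this must be a misprint.

### 3.2 TWO NOISY VIEWS

We now state the main theorem.

**Theorem 3.** *Let $\eta_i(\sigma,\tau)$ and $\lambda_i(\tau,\sigma)$ be $C^2$ functions with mixed derivative $c_i(\sigma,\tau)$, and suppose that $\eta$ and $\lambda$ satisfy SDV. If*

$$r(x_1,x_2)=\sum_j\psi_j\big(h_{1,j}(x_1),h_{2,j}(x_2)\big)$$

*is optimal, then $h_1$ recovers $a$ and $h_2$ recovers $b$, with the same permutation. In particular, $h_{1,i}(x_1)$ and $h_{2,j}(x_2)$ are independent whenever $i\ne j$.*

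Appendix D contains the proof. The choice

$$\eta_i(\sigma,\tau)=\log p_i(\sigma\mid\tau),\qquad \lambda_i(\tau,\sigma)=\log p_i(\tau\mid\sigma)$$

gives [1, Theorem 5]. Exchanging the two conditional densities and taking $a=s$ gives [1, Theorem 4].

SDV enters only through a dimension count. A *strip* is a set $I\times\mathbb R$, where $I$ is a nonempty open interval. We say that $c_i$ *factorises* if $c_i(\sigma,\tau)=F(\sigma)G(\tau)$ on some strip.

**Lemma 4.** *If $\eta$ satisfies SDV, then (i) no $c_i$ vanishes identically on a strip, and (ii) at most one $c_i$ factorises.*

This is also proved in Appendix D.

## 4 RELATED WORK

### 4.1 TWO DERIVATIVES IN THE SAME VIEW

Hyvärinen, Sasaki and Turner [4] differentiate the optimality equation in two learned coordinates $y_j,y_k$ and solve the resulting linear system. This is the method of [1], and the same system appears in recent unifying work [10]. Yao, Chen and Zhang [9] take a third derivative, in a true coordinate of the conditioning variable. We also use a true coordinate, but it replaces $y_k$, so the demixing map is differentiated only once.

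For two noisy views, this method needs more than is written in [1, Appendix E]. There the log-ratio is $\sum_i(\eta_i-\theta_i)$, where $\theta_i$ is the log-density of $a_i$, and the differentiated equation omits the derivatives of $\theta_i$. When they are restored, the vectors that must span are translates of the $w_\eta$. A translate of a spanning set need not span.

The assumption of [4], which concerns differences of the vectors, would remove this difficulty. It is strictly stronger than SDV, however (Appendix B). In (3) the marginal densities never appear.

### 4.2 ONE DERIVATIVE IN EACH VIEW

The use of the mixed derivative $c_i$, and the insight that its factorisation is the obstacle to identifiability, are due to Hyvärinen and Morioka [5]. They treat time series with a single mixing function. Schell and Oberhauser [6] and Hälvä et al. [7] develop local versions of their conditions. The two conclusions of Lemma 4 are close relatives of assumptions (B1) and (B2) in [7]. Sasaki and Takenouchi [8] extend the approach of [5] to two encoders.

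The approach of [5] uses learned coordinates on both sides. In our notation this gives

$$\Big(\frac{\partial a}{\partial y}\Big)^{\!\top}\operatorname{diag}(c_i)\,\frac{\partial b}{\partial t}=\operatorname{diag}(d_j).$$

One then combines several evaluations of this relation and arranges for a matrix to have distinct eigenvalues. Identity (3) is the same relation with one Jacobian moved across, read entry by entry. In that form a division of scalars replaces the eigenvalue argument.

## 5 DISCUSSION AND CONCLUSION

The two-view theorem follows from identity (3) and a dimension count. The proof has no second-order chain rule, no linear system for the derivatives of the demixing map, and no repetition for the second view. Only one permutation ever arises, so there are no permutations to compare. We know of no shorter proof.

The argument also shows that the two SDV assumptions play unequal roles. The assumption on $\lambda$ is used only to ensure that no $c_i$ vanishes identically on a set $\mathbb R\times I$.

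For the one-encoder theorem the gain is smaller. Our proof is a dual form of the argument of [4], and saves only the derivative matrix and the second derivatives of the encoder. We have not revisited the small-noise and many-view results of [1], which use Theorem 3 as an input.

# APPENDIX

## A WHY IS THE OPTIMUM THE LOG-RATIO?

Let $p$ be the joint density of $(x_1,x_2)$ and $q$ the product of its marginals. The population loss is

$$\int p\log(1+e^{-r})+q\log(1+e^{r}).$$

At each point the integrand has the unique minimiser $r=\log(p/q)$. The Jacobians of $f_1$ and $f_2$ cancel in $p/q$, so this minimiser equals $\sum_i\rho_i(a_i,b_i)$.

Both classes of regression functions in Section 3 contain this function, as one sees by taking the encoders to be the inverse mixings. Every minimiser in either class therefore satisfies (4) almost everywhere, and everywhere by continuity.

## B TWO EXAMPLES CONCERNING SDV

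The proofs do not depend on this appendix.

**SDV permits one factorising component.** Let $(a_1,b_1)$ be a correlated Gaussian pair, and let the other pairs have density proportional to

$$\exp(-\sigma^2-\tau^2+\sigma\tau-\sigma^2\tau^2).$$

This fits the model with $a=s$ and with $g_{2i}$ a conditional quantile function.

Take $\eta_i=\log p_i(\sigma\mid\tau)$. As $\tau$ varies, the first block traces a line missing the origin, and every other block traces a parabola. Hence the vectors $w_\eta$ span $\mathbb R^{2D}$, while their differences span only $2D-1$ dimensions. The same holds for $\lambda_i=\log p_i(\tau\mid\sigma)$. So Theorem 3 applies, although the variability assumption of [4] fails.

**The derivatives must fall on the fixed argument.** Let $D\ge2$, let $s,n_1,n_2$ be standard Gaussian, and put

$$\tilde a=s+n_1,\quad \tilde b=s+n_2,\quad a_i=\operatorname{arsinh}\tilde a_i,\quad b_i=\operatorname{arsinh}\tilde b_i .$$

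For $\eta_i=\log p_i(\sigma\mid\tau)$ we have

$$\partial_\tau\eta_i=\tfrac13\sinh\sigma\cosh\tau-\tfrac1{12}\sinh2\tau,\qquad \partial^2_\tau\eta_i=\tfrac13\sinh\sigma\sinh\tau-\tfrac16\cosh2\tau .$$

For every $\sigma$, these two functions of $\tau$ and the constant $1$ are linearly independent. The condition with derivatives on the varying argument therefore holds for $\eta$, and by symmetry for $\lambda$.

But the log-ratio is unchanged when the same rotation $O$ is applied to $\tilde a$ and $\tilde b$. The representations $O\tilde a$ and $O\tilde b$ are thus optimal for every $O$, and the theorem would be false under that reading.

## C PROOF OF THEOREM 1

Put $v=(h\circ f_1)^{-1}$ and $A_b(a)=\sum_l\alpha_l(a_l,b_l)$. The function $A_b$ differs from the right side of (4) by a function of $b$ alone. Hence, for each $b$, the function $A_b(v(y))$ is *additive*: it is a sum of functions of the single coordinates $y_j$.

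Fix an index $i$ and a point $y^0$, and let $a^0=v(y^0)$. The vector $w_\alpha(a^0,b)$ lists the first and second derivatives of the summands of $A_b$ at $a^0$. By SDV, we can prescribe these derivatives freely by taking a linear combination of the $A_b$. By Taylor's formula, some such combination $\Phi$ satisfies

$$\Phi(a)-\Phi(a^0)=(a_i-a_i^0)^2+o(|a-a^0|^2).$$

Consequently

$$\Delta(\xi):=\Phi(v(y^0+\xi))-\Phi(a^0)=\big(\nabla v_i(y^0)\cdot\xi\big)^2+o(|\xi|^2).$$

For $j\ne k$, additivity gives $\Delta(\varepsilon e_j+\varepsilon e_k)=\Delta(\varepsilon e_j)+\Delta(\varepsilon e_k)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives

$$\partial_jv_i(y^0)\,\partial_kv_i(y^0)=0.$$

Each row of the Jacobian of $v$ thus has at most one nonzero entry, and the Jacobian criterion applies. ∎

Given (4), the only regularity of the densities used here is that each $\alpha_i$ is twice differentiable in its first argument.

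## D PROOFS OF LEMMA 4 AND THEOREM 3

### D.1 PROOF OF LEMMA 4

Suppose that $c_i(\sigma,\tau)=F(\sigma)G(\tau)$ on $I\times\mathbb R$. Integrating in $\tau$ gives

$$\partial_1\eta_i(\sigma,\tau)-\partial_1\eta_i(\sigma,0)=F(\sigma)H(\tau)$$

for some function $H$. If $c_i$ vanishes on the strip, we take $F=0$. Otherwise $H\not\equiv0$, and the equation shows that $F$ is differentiable.

For fixed $\sigma\in I$, the $i$-th block of $w_\eta$ is therefore a constant plus $H(\tau)\,(F'(\sigma),F(\sigma))$. So it stays on a line, and it stays at a point if $c_i$ vanishes on the strip.

If (i) or (ii) fails, we can thus choose $a$ so that, as $b$ varies, one block of $w_\eta(a,b)$ stays at a point or two blocks stay on lines. In both cases the vectors lie in an affine subspace of dimension at most $2D-2$. They then span at most $2D-1$ dimensions, contrary to SDV. ∎

### D.2 PROOF OF THEOREM 3

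**The identity.** Put $v=(h_1\circ f_1)^{-1}$ and $u=h_2\circ f_2$, so that $a=v(y)$ and $t=u(b)$. Equation (4) reads

$$\sum_i\rho_i\big(v_i(y),b_i\big)=\sum_j\psi_j\big(y_j,u_j(b)\big).$$

Only one term on the right contains $y_j$, and only one term on the left contains $b_i$. Differentiating in $y_j$ and then in $b_i$ gives, for all $a,b,i,j$,

$$c_i(a_i,b_i)\,P_{ij}(a)=d_j(a,b)\,Q_{ji}(b). \tag{5}$$

Here $P_{ij}=\partial_jv_i(y)$ and $Q_{ji}=\partial_iu_j(b)$ are the entries of continuous invertible matrices, and $d_j=\partial_2\partial_1\psi_j(y_j,t_j)$. This last derivative exists because locally, up to a constant, $\psi_j$ is the function $\sum_i\rho_i(v_i(y),(u^{-1})_i(t))$ with all coordinates other than $y_j,t_j$ frozen.

**The first view.** Suppose that, for some $j$ and some $i\ne l$, the open set

$$U=\{a: P_{ij}(a)P_{lj}(a)\neq0\}$$

is nonempty. By Lemma 4(i), there are $a\in U$ and $b$ with $c_l(a_l,b_l)\ne0$.

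Let $a_i$ range over an open interval small enough that $a$ stays in $U$, let $b_i$ range over $\mathbb R$, and freeze all other coordinates. The number $c_l(a_l,b_l)$ does not change, so both sides of (5) for the index $l$ stay nonzero. Dividing (5) for $i$ by (5) for $l$ gives

$$c_i(a_i,b_i)=\frac{c_l(a_l,b_l)\,P_{lj}(a)}{P_{ij}(a)}\cdot\frac{Q_{ji}(b)}{Q_{jl}(b)}.$$

The first factor depends only on $a_i$ and the second only on $b_i$, so $c_i$ factorises. Exchanging $i$ and $l$ shows that $c_l$ factorises too, which contradicts Lemma 4(ii).

Each column of $P$ therefore has at most one nonzero entry. By the Jacobian criterion, $h_1$ recovers $a$ with some permutation $\pi$, and $P_{ij}\ne0$ exactly when $i=\pi(j)$.

**The second view.** Fix $j$ and put $m=\pi(j)$. By Lemma 4(i) applied to $\lambda$, for a dense set of $b$ there is an $a$ with $c_m(a_m,b_m)\neq0$. At such a pair, (5) with $i=m$ gives $d_j\ne0$. Then (5) with $i\ne m$ gives $Q_{ji}(b)=0$. By continuity, $Q_{ji}\equiv0$ for all $i\neq m$.

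Since $Q$ is invertible, $Q_{jm}$ never vanishes. Hence $t_j$ is a strictly monotone function of $b_{\pi(j)}$ alone, and $h_2$ recovers $b$ with the same permutation $\pi$.

Finally, for $i\ne j$, the variables $h_{1,i}(x_1)$ and $h_{2,j}(x_2)$ are functions of the distinct pairs $(a_{\pi(i)},b_{\pi(i)})$ and $(a_{\pi(j)},b_{\pi(j)})$, so they are independent. ∎
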